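# One-step ahead adaptive design is asymptotically optimal for general criteria, even when the optimal design is singular

Claude

*Autonomous unpublished manuscript*

**Abstract** One-step ahead adaptive design is known to be asymptotically optimal for the $D$-criterion and, on finite design spaces, for other criteria that involve all the parameters. We extend this property to the estimation of a function $g(\theta)$ of any dimension under a general smooth criterion, which covers $A$-, $c$- and $D_s$-optimality. On a compact design space we use an identifiability condition on the model and $g$. On a finite design space this condition may fail on a negligible set, and the optimal design may be singular: without any forced observation, least squares remains strongly consistent and the efficiency of the design tends to one. In the analytic case, the estimate of $g(\theta)$ at the last step that passes an equivalence-theorem check is asymptotically normal with the optimal covariance matrix. Infinite differentiability is not enough for this.

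**Key words:** adaptive design, $c$-optimal design, consistency, $D_s$-optimal design, singular design

# 1 Introduction: motivation and problem statement

Let an observation at a point $x$ of a compact set $\mathcal X\subset\mathbb R^d$ carry the information $f_\theta(x)f_\theta^\top(x)$ on a parameter $\theta$ in a compact set $\Theta\subset\mathbb R^p$. A design $\xi$ is a probability measure on $\mathcal X$, with information matrix
$$M(\xi,\theta)=\int f_\theta(x)f_\theta^\top(x)\,\xi(dx).$$
We write $\xi_N$ for the empirical measure of $x_1,\dots,x_N$, $r_N(x)$ for the number of these points equal to $x$, and $\mathcal R(\cdot)$ for the column space of a matrix. The aim is to estimate $g(\bar\theta)\in\mathbb R^s$, $1\le s\le p$, where $\bar\theta$ is the true parameter value. The best design depends on $\bar\theta$, so it is natural to re-estimate $\theta$ after each observation and to observe next where the estimated gain is largest.

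For the $D$-criterion this is the adaptive form of the algorithm of Wynn (1970). Pronzato (2010, Theorem 2) proved its consistency and asymptotic optimality when $\mathcal X$ is finite, and suggested that the result should extend to criteria with a nonsingular optimum. Freise et al. (2021a,b) allowed a compact $\mathcal X$, still for the $D$-criterion. Li and Zhao (2024) allowed other criteria and vector observations, but their $\mathcal X$ is finite and their criteria become infinite at singular information matrices.

These results leave out the case $s<p$, such as the estimation of an effective dose or of an area under a curve. Ford and Silvey (1980) and Müller and Pötscher (1992) studied particular models of this kind, and Wu (1985) justified the usual inference in linear models under conditions on the realized design. Algorithms that accommodate a singular optimum exist for known $\theta$ (Pázman, 1974; Atwood, 1980). When $\theta$ is unknown, three difficulties appear. The rule may settle on points that do not identify $\theta$. The criterion is discontinuous at singular matrices. Finally, least squares can behave irregularly when the design tends to a singular limit (Pázman and Pronzato, 2006). The usual remedies are non-adaptive observations (Lai, 1994; Chaudhuri and Mykland, 1995) or a regularization of the design (Pronzato, 2009).

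We give conditions under which the unmodified rule overcomes all three difficulties. Sect. 2 studies the rule for an arbitrary sequence of estimates. Sect. 3 treats least squares. There, Theorem 1 gives the extension suggested by Pronzato on any compact $\mathcal X$, and Theorems 2 and 3, our main results, cover singular optima on a finite $\mathcal X$. Sect. 4 deals with Bernoulli trials, and Sect. 5 contains examples and counterexamples. All proofs are in the appendix.

# 2 One-step ahead adaptive design for a general criterion

The following two assumptions hold throughout.

$\mathbf H_f$: $f_\theta(x)$ is continuous on $\mathcal X\times\Theta$, and the initial points $x_1,\dots,x_{n_0}$ make $M(\xi_{n_0},\theta)$ nonsingular for all $\theta\in\Theta$. The function $g$ is $C^1$ near $\Theta$, and the $p\times s$ matrix $G_\theta=\partial g^\top/\partial\theta$ has rank $s$ on $\Theta$.

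$\mathbf H_\phi$: The criterion $\phi$ is continuous, concave and positively homogeneous of degree one on the nonnegative definite $s\times s$ matrices. It vanishes at singular matrices. On positive definite matrices it is $C^1$ with a positive definite gradient.

Examples are $(\det C)^{1/s}$, $(\operatorname{tr}C^{-q})^{-1/q}$ with $q>0$, and $1/\operatorname{tr}(QC^{-1})$ with $Q$ positive definite. The information on $g$ contained in a nonnegative definite matrix $M$, and its criterion value, are
$$C(M,\theta)=\min\{L^\top ML:\ G_\theta^\top L=I_s\},\qquad \Psi(M,\theta)=\phi[C(M,\theta)].\tag{1}$$
The minimum exists in the Loewner order. It is nonsingular exactly when $\mathcal R(G_\theta)\subset\mathcal R(M)$, and then equals $(G_\theta^\top M^+G_\theta)^{-1}$. The function $\Psi(\cdot,\theta)$ is nonnegative, nondecreasing, concave, homogeneous and upper semicontinuous (Pukelsheim, 1993, Chapters 3 and 5). A design is *optimal* when it maximizes $\Psi[M(\xi,\bar\theta),\bar\theta]$, and $\Psi^*>0$ denotes the maximum. It is *singular* when $M(\xi,\bar\theta)$ is.

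Given an estimate $\hat\theta^k\in\Theta$, $k\ge n_0$, put
$$M_k=M(\xi_k,\hat\theta^k),\quad C_k=C(M_k,\hat\theta^k),\quad L_k=M_k^{-1}G_{\hat\theta^k}C_k,\quad \Gamma_k=L_k\nabla\phi(C_k)L_k^\top .$$
The matrix $\Gamma_k$ is the gradient of $\Psi(\cdot,\hat\theta^k)$ at $M_k$, so the one-step ahead rule is
$$x_{k+1}\in\arg\max_{x\in\mathcal X}d_k(x),\qquad d_k(x)=f_{\hat\theta^k}^\top(x)\,\Gamma_k\,f_{\hat\theta^k}(x).\tag{2}$$
For $g(\theta)=\theta$ and $\phi=\det^{1/p}$ this is the rule studied by Pronzato (2010). For $s=1$ it maximizes $|G_{\hat\theta^k}^\top M_k^{-1}f_{\hat\theta^k}(x)|$. We allow (2) to be disregarded on a set of steps of density zero. Only Theorem 2(b) needs this freedom, and elsewhere the set may be empty.

Euler's identity gives $\int d_k\,d\xi_k=\phi(C_k)$. Hence
$$\rho_k=\max_{x\in\mathcal X} d_k(x)/\phi(C_k)\ge1 .$$
This is the observable ratio of the equivalence theorem: it equals one when $\xi_k$ is optimal for $\hat\theta^k$. Let $\tau_N$ be the last $k\le N$ with $\rho_k\le2$, or $n_0$ if there is none. Following Pronzato (2010), we first treat the estimates as an arbitrary sequence.

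**Lemma 1** *There is a constant $m$ such that the following holds for every sequence $(\hat\theta^k)$ in $\Theta$ and every $A\ge1$.*

*(i) The set $\{k:\rho_k>A\}$ has upper density at most $m/A$.*

*(ii) On $\{k:\rho_k\le A\}$ the matrices $C_k$, $C_k^{-1}$ and $L_k$ are bounded by a constant that does not depend on the sequence. Every limit point $(\xi,\theta,C,L)$ of $(\xi_k,\hat\theta^k,C_k,L_k)$ along this set satisfies*
$$M(\xi,\theta)L=G_\theta C,\qquad G_\theta^\top L=I_s.\tag{3}$$
*In particular, $\mathcal R(G_\theta)\subset\mathcal R[M(\xi,\theta)]$ and $C=C[M(\xi,\theta),\theta]$.*

**Lemma 2** *Suppose that $N^{-1}\sum_{k=n_0}^N\|\hat\theta^k-\bar\theta\|\to0$. Then every weak limit point of $(\xi_N)$ is optimal, the set $\{k:\rho_k>2\}$ has density zero, and $\tau_N/N\to1$. If $\mathcal X$ is finite, or if all optimal designs are nonsingular, then*
$$\Psi[M(\xi_N,\bar\theta),\bar\theta]\to\Psi^*.\tag{4}$$

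**Remark 1** The corresponding arguments of Pronzato (2010, Lemma 3) and Freise et al. (2021a) rest on a positive lower bound for the smallest eigenvalue of the information matrix. No such bound holds when the limit is singular. We work instead with the limiting path of the accumulated information, whose column space changes at most $p$ times.

# 3 Least-squares estimation in nonlinear regression

Let
$$Y_k=\eta(x_k,\bar\theta)+\varepsilon_k,\qquad \bar\theta\in\operatorname{int}\Theta,$$
where $\eta$ is continuous, $f_\theta(x)=\partial\eta(x,\theta)/\partial\theta$, and the errors are i.i.d. with mean zero and variance $\sigma^2<\infty$. Each $x_k$ is a measurable function of the earlier observations. In this section $\hat\theta^N$ is a measurable minimizer over $\Theta$ of $S_N(\theta)=\sum_{k\le N}[Y_k-\eta(x_k,\theta)]^2$. Define
$$z_x(\theta)=\eta(x,\theta)-\eta(x,\bar\theta),\qquad \mathcal X_\theta=\{x\in\mathcal X:z_x(\theta)=0\}.$$
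The next property is standard; see Freise et al. (2021a,b).

**Lemma 3** *Almost surely, at every limit point $(\xi,\theta)$ of $(\xi_N,\hat\theta^N)$ the design $\xi$ is concentrated on $\mathcal X_\theta$.*

We shall assume that nonsingular designs identify $\bar\theta$.

$\mathbf H_I$: For $\theta\ne\bar\theta$, the vectors $f_{\bar\theta}(x)$, $x\in\mathcal X_\theta$, do not span $\mathbb R^p$.

Call $\theta\neq\bar\theta$ *deceptive* if $\mathcal R(G_\theta)\subset\operatorname{span}\{f_\theta(x):x\in\mathcal X_\theta\}$. At such a value, $g$ appears estimable from points that cannot reveal that $\theta$ is wrong.

**Theorem 1** *Let $\mathcal X$ be compact. Assume $H_I$ and that no value is deceptive. Then, almost surely, every limit point of $(\xi_N)$ is optimal, $\tau_N/N\to1$ and $\hat\theta^{\tau_N}\to\bar\theta$. If all optimal designs are nonsingular, as is always the case for $s=p$, then $\hat\theta^N\to\bar\theta$ and (4) holds almost surely.*

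**Remark 2** For $s=p$, both assumptions hold when any $p$ distinct points identify $\bar\theta$, since $\mathcal X_\theta$ then has fewer than $p$ elements. They also hold for generalized linear models $\eta(x,\theta)=\ell[a^\top(x)\theta]$ with $\ell'>0$, where $\mathcal X_\theta=\{x:a^\top(x)(\theta-\bar\theta)=0\}$. The $D$-optimal information matrix is unique, so the choice $\phi=\det^{1/p}$ recovers Theorem 2 of Pronzato (2010), with its continuity assumption read on all of $\Theta$, and its extension to compact design spaces.

For $s<p$, deceptive values occur in very simple models (Example 2). We now show that on a finite design space the rule escapes from them. For $\mathcal S\subset\mathcal X$, write $\eta_{\mathcal S}(\theta)=(\eta(x,\theta))_{x\in\mathcal S}$.

$\mathbf H_{\mathcal X}$-(i): $\mathcal X$ has $K<\infty$ elements. For each $\mathcal S\subset\mathcal X$, the dimension $\operatorname{rk}(\mathcal S)$ of $E_\theta(\mathcal S)=\operatorname{span}\{f_\theta(x):x\in\mathcal S\}$ does not depend on $\theta\in\Theta$.

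$\mathbf H_{\mathcal X}$-(ii): If $\theta_n\in\Theta$ and $\eta_{\mathcal S}(\theta_n)\to\eta_{\mathcal S}(\bar\theta)$, then there are $\tilde\theta_n\to\bar\theta$ with $\eta_{\mathcal S}(\tilde\theta_n)=\eta_{\mathcal S}(\theta_n)$ for large $n$.

The rank condition appears in Pronzato (2010, Remark 4). On a finite $\mathcal X$, both conditions hold when any $p$ distinct points identify $\bar\theta$ and have independent gradients on $\Theta$. Indeed, for $|\mathcal S|\ge p$ one can take $\tilde\theta_n=\theta_n$, and for $|\mathcal S|<p$ the map $\eta_{\mathcal S}$ is a submersion at $\bar\theta$. They also hold for generalized linear models: take for $\tilde\theta_n-\bar\theta$ the projection of $\theta_n-\bar\theta$ on $\operatorname{span}\{a(x):x\in\mathcal S\}$.

Let $\mathcal S_\infty$ be the random set of points used infinitely often.

**Lemma 4** *Under $H_{\mathcal X}$, almost surely every limit point $\theta$ of $(\hat\theta^N)$ satisfies $\mathcal S_\infty\subset\mathcal X_\theta$.*

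No growth rate is required of the counts $r_N(x)$. Our last assumption says that deceptive values are rare.

$\mathbf H_g$: For each $\mathcal S$ with $\operatorname{rk}(\mathcal S)<p$, the set
$$Z_{\mathcal S}=\{\theta\in\Theta:\ \eta_{\mathcal S}(\theta)=\eta_{\mathcal S}(\bar\theta),\ \mathcal R(G_\theta)\subset E_\theta(\mathcal S)\}$$
lies in $\operatorname{int}\Theta$ and has zero Hausdorff measure of dimension $p-\operatorname{rk}(\mathcal S)$.

The equation $\eta_{\mathcal S}(\theta)=\eta_{\mathcal S}(\bar\theta)$ defines a manifold of that dimension in $\operatorname{int}\Theta$, and the interior points of $Z_{\mathcal S}$ are the stationary points of $g$ on it. For analytic $\eta$ and $g$, the measure condition thus only says that $g$ is not constant on a component of this manifold. Note that $\bar\theta$ may belong to $Z_{\mathcal S}$, as it does when a singular design with support $\mathcal S$ is optimal.

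**Theorem 2** *Assume $H_I$, $H_{\mathcal X}$ and one of the following conditions.*

*(a) $H_g$ holds, each $\eta(x,\cdot)$ is $C^2$ in $\operatorname{int}\Theta$, and the errors have a density.*

*(b) Each initial point is repeated infinitely often, however rarely.*

*Then, almost surely, $\operatorname{rk}(\mathcal S_\infty)=p$, $\hat\theta^N\to\bar\theta$, $\tau_N/N\to1$ and $\Psi[M(\xi_N,\bar\theta),\bar\theta]\to\Psi^*$. The optimal designs may be singular and need not be unique.*

Case (a) covers the fully adaptive rule. Case (b) covers every $g$ allowed by $H_f$ and every error distribution with mean zero and finite variance.

It remains to see whether an optimal design yields an optimal estimator. The delta method needs $\|\hat\theta^N-\bar\theta\|^2=o_P(N^{-1/2})$, which is ordinarily secured by collecting much more than $\sqrt N$ information in every direction. The rule (2) does not do this (Example 4b). We replace the Taylor bound by the following inequality.

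**Lemma 5** *Let $h,z_1,\dots,z_K$ be real analytic near $\bar\theta$ and vanish at $\bar\theta$. For all $A,\delta>0$ there is a neighbourhood $U$ of $\bar\theta$ with the following property. If $\theta\in U$, $u\in[-A,A]^K$ and $\nabla h(\theta)=\sum_iu_i\nabla z_i(\theta)$, then*
$$\Big|h(\theta)-\sum_iu_iz_i(\theta)\Big|\le\sum_i\min(|u_i|,\delta)\,|z_i(\theta)| .$$

In our application $|u_i|$ is at most a multiple of the weight of the $i$-th design point. A response that is rarely observed, and so poorly estimated, therefore enters the remainder with a small coefficient. To bound the resulting products, put
$$W_x(k)=\sum_{j\le k}\varepsilon_j\mathbf 1\{x_j=x\},\qquad W^*(t)=\max\{|W_x(k)|:\ x\in\mathcal X,\ k\ge0,\ r_k(x)\le t\}.$$

**Lemma 6** *Under $H_{\mathcal X}$-(i) there are a constant $c$ and a neighbourhood $U$ of $\bar\theta$ such that, whenever $k\ge n_0$ and $\hat\theta^k\in U$,*
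$$\min\{r_k(x),t\}\,|z_x(\hat\theta^k)|\le c\max_{1\le r\le k}\min(1,t/r)\,W^*(r)\quad\text{for all }x\in\mathcal X,\ t>0 .$$

**Theorem 3** *Suppose that all optimal designs give the same matrix $C^*=C[M(\xi,\bar\theta),\bar\theta]$.*

*(i) Under the assumptions of Theorem 1 or 2, suppose that all optimal designs are nonsingular and that $\partial^2\eta/\partial\theta\partial\theta^\top$ is continuous in $(x,\theta)$ for $\theta$ near $\bar\theta$. Then $C_N\to C^*$ almost surely and*
$$\sqrt N\,[g(\hat\theta^N)-g(\bar\theta)]\overset{\rm d}{\to}\mathcal N(0,\sigma^2C^{*-1}).\tag{5}$$

*(ii) Under the assumptions of Theorem 2, suppose that $g$ and each $\eta(x,\cdot)$ are analytic near $\bar\theta$. Then, whether or not the optimal designs are singular, $C_{\tau_N}\to C^*$ almost surely and*
$$\sqrt N\,[g(\hat\theta^{\tau_N})-g(\bar\theta)]\overset{\rm d}{\to}\mathcal N(0,\sigma^2C^{*-1}).$$
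*Moreover, (5) holds along a non-random set of integers of density one.*

**Remark 3** The matrix $C^*$ is unique for $s=1$ and for all the criteria listed after $H_\phi$, because $-\log\det C$, $\operatorname{tr}C^{-q}$ and $\operatorname{tr}(QC^{-1})$ are strictly convex. The pair $(\hat\theta^{\tau_N},C_{\tau_N})$ is computed from the first $N$ observations, so (ii) gives asymptotically valid confidence ellipsoids of the same size as under the optimal design. In the singular case we do not prove (5) along all integers, and we make no claim that Theorems 2 and 3(ii) extend to infinite design spaces.

# 4 Maximum-likelihood estimation in Bernoulli trials

Now let $Y_k\in\{0,1\}$ have success probability $\pi(x_k,\bar\theta)$ given the past, where $\pi:\mathcal X\times\Theta\to(0,1)$ is continuous. Take $f_\theta(x)=[\pi(1-\pi)]^{-1/2}\,\partial\pi/\partial\theta$, and define $\mathcal X_\theta$, $H_I$ and deceptive values with $\pi$ in place of $\eta$.

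**Theorem 4** *Theorem 1 holds in this model when $\hat\theta^k$ is the maximum-likelihood estimator over $\Theta$.*

The argument for Theorem 2(a) does not carry over, since discrete observations can put the estimator exactly on a deceptive value (see Example 4a).

# 5 Examples

**Example 1:** Michaelis–Menten regression. Let $\eta=\theta_1x/(\theta_2+x)$, $\Theta\subset(0,\infty)^2$ and $\mathcal X=[a,b]$ with $0<a<b$. Two distinct points identify $\theta$ and have independent gradients, and $f_\theta(x)$ is proportional to $(1,-\theta_1/(\theta_2+x))^\top$. This vector is never parallel to the gradient of $\theta_1$, $\theta_2$ or $\theta_1/\theta_2$. For each of these three functions there is thus no deceptive value and no singular optimal design. Theorems 1 and 3(i) apply to adaptive $c$-optimal design on the whole interval. They also apply to $g(\theta)=\theta$ with any of the listed criteria.

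**Example 2:** Area under an exponential curve. Let $\eta=\theta_1e^{-\theta_2x}$, $g=\theta_1/\theta_2$ and $\Theta\subset(0,\infty)^2$, with $\mathcal X\subset(0,\infty)$ finite. Again two distinct points identify $\theta$ and have independent gradients. Here $G_\theta=(e/\theta_2)f_\theta(1/\theta_2)$, so $Z_{\{x\}}$ contains at most the point $(e\,\eta(x,\bar\theta),1/x)$. This point is deceptive whenever it lies in $\Theta\setminus\{\bar\theta\}$. Nevertheless, $H_g$ holds as soon as none of these $K$ points is on the boundary of $\Theta$. Theorems 2(a) and 3(ii) then apply for errors with a density.

Suppose that $x^*=1/\bar\theta_2\in\mathcal X$. For $v=(0,-e\bar\theta_2/\bar\theta_1)^\top$ we have $v^\top f_{\bar\theta}(x)=\bar\theta_2xe^{1-\bar\theta_2x}\in(0,1]$, with the value one only at $x^*$. By the Cauchy–Schwarz inequality, any design under which $g$ is estimable satisfies
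$$G_{\bar\theta}^\top M^+G_{\bar\theta}\ge (v^\top G_{\bar\theta})^2/(v^\top Mv)\ge e^2/\bar\theta_2^2,$$
and the one-point design at $x^*$ is the only one attaining the bound. The adaptive design therefore converges to a single point. Yet both parameters are estimated consistently, and the area is estimated with the optimal asymptotic variance $\sigma^2e^2/\bar\theta_2^2$.

**Example 3:** Effective dose in logistic regression. Let $\operatorname{logit}\pi=\theta_1+\theta_2x$, with $\theta_2>0$ on $\Theta$, and let $g(\theta)$ be the dose at which $\pi$ equals a given level $\alpha$. Then $G_\theta$ is proportional to $(1,g(\theta))^\top$ and $f_\theta(x)$ to $(1,x)^\top$. A deceptive value must satisfy $\mathcal X_\theta=\{g(\theta)\}$, which forces $g(\bar\theta)=g(\theta)\in\mathcal X$. Suppose that the true effective dose is not exactly one of the available doses. Then no value is deceptive and all optimal designs are nonsingular, so Theorem 4 gives consistency and (4).

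**Example 4:** The role of the assumptions. Take $\mathcal X=\{1,2\}$, $\eta(i,\theta)=\theta_i$, $\Theta=[-1,1]^2$ and $g=\theta_1+h(\theta_2)$. Start with one observation at each point and follow (2) at every step. The estimates are the sample means truncated to $[-1,1]$. Point 2 is chosen when
$$|h'(\hat\theta_2^k)|/r_k(2)>1/r_k(1),$$
and point 1 when the inequality is reversed. The errors are $\mathcal N(0,1)$ unless stated otherwise.

(a) Suppose that $h'$ vanishes at $1$, or on a subinterval of $[-1,1]$ not containing $\bar\theta_2$. With positive probability the first estimate of $\theta_2$ falls there. Point 2 is then never used again, and $\hat\theta^N$ is inconsistent. The same happens for $h(z)=z^2$, $\bar\theta_2=1/2$ and errors $\pm1/2$. So neither part of $H_g$, nor the density, can be dropped from Theorem 2(a).

In the next two cases $\bar\theta=0$ and Theorem 2(a) applies, so $r_N(2)\to\infty$ and $r_N(1)/N\to1$. The sums $U_r$ of the first $r$ errors at point 2 form a Gaussian random walk.

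(b) Let $h(z)=z^2$, so that Theorem 3(ii) applies. By recurrence, for each $\delta>0$ we have $|U_r|<\delta$ infinitely often. For such an $r$, the rule gives $r_N(2)\le r$ at $N=\lfloor r^2/(2\delta)\rfloor$. Hence $\liminf r_N(2)/\sqrt N=0$ almost surely.

(c) Let $\chi$ be a nondecreasing $C^\infty$ function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The function
$$h(z)=\int_0^{|z|}\exp(-e^{1/t})\,dt+\sum_{j\ge2}e^{-j}\chi\big(j^{10}(|z|-1/j)\big)$$
is $C^\infty$, its derivative vanishes only at $0$, and $h(z)\ge e^{-1-2/|z|}$ for $0<|z|\le1$. The intervals $[1/j,1/j+j^{-10}]$ that meet $[0,r^{-1/3}]$ have total length $O(r^{-3})$, and the density of $U_r/r$ is at most $\sqrt r$. By the Borel–Cantelli lemma, for all large $r$ the number $|U_r|/r$ avoids these intervals and lies in $[r^{-3},r^{-1/3}]$. Thus $|h'(U_r/r)|\le\exp(-e^{r^{1/3}})$.

Choosing point 2 before time $N$ requires $|h'|\ge1/N$. So eventually $r_N(2)\le(\log\log N)^3+1$ and $|\hat\theta_2^N|\ge(\log\log N)^{-10}$. Since $\hat\theta^N_1=O(N^{-1/3})$, we obtain
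$$N^a[g(\hat\theta^N)-g(\bar\theta)]\to\infty\quad\text{almost surely, for every }a>0 .$$
The same holds with $\hat\theta^{\tau_N}$. Analyticity cannot be weakened to $C^\infty$ in Theorem 3(ii).

# Appendix: proofs

We use two consequences of (1). First, if $G_\theta^\top L=I_s$ and $C$ is positive definite, then the concavity and homogeneity of $\phi$ give, for every nonnegative definite $M'$,
$$\Psi(M',\theta)\le\phi(L^\top M'L)\le\operatorname{tr}[L\nabla\phi(C)L^\top M'].\tag{6}$$
Second, if $ML=G_\theta C$ and $G_\theta^\top L=G_\theta^\top L'=I_s$, then
$$L'^\top ML'=C+(L'-L)^\top M(L'-L),\tag{7}$$
so that $C=C(M,\theta)$. When $\theta$ is omitted from $f$, $G$, $M$, $C$ or $\Psi$, it equals $\bar\theta$.

*Proof of Lemma 1.* Let $d_k^*=\max_xd_k(x)$ and $\gamma=\min_\theta\lambda_{\min}[M(\xi_{n_0},\theta)]>0$. Averaging $d_k$ over $\xi_{n_0}$ gives $d_k^*\ge\gamma\operatorname{tr}\Gamma_k$.

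(i) As in Freise et al. (2021a), we split $\mathcal X$ into finitely many small cells. Choose $m_0$ Borel cells such that, for every $\theta$, the matrix $f_\theta f_\theta^\top$ varies by at most $\gamma/2$ in operator norm within each cell. If $x_{k+1}$ obeys (2), then on its cell
$$d_k\ge d_k^*-(\gamma/2)\operatorname{tr}\Gamma_k\ge d_k^*/2 .$$
Since $\int d_k\,d\xi_k=\phi(C_k)$, this cell has $\xi_k$-mass at most $2/\rho_k$. If $\rho_k>A$ and $k\le N$, the cell thus contains fewer than $2N/A$ of the points $x_1,\dots,x_k$, and it gains one. This happens at most $2N/A+1$ times per cell, which proves (i) with $m=2m_0$.

(ii) Taking $L=G_\theta(G_\theta^\top G_\theta)^{-1}$ in (1) shows that $C_k$ is uniformly bounded. By (6) with $M'=I_p$, we have $\operatorname{tr}\Gamma_k\ge c_0=\min_\theta\phi[(G_\theta^\top G_\theta)^{-1}]>0$. So $\rho_k\le A$ implies
$$\gamma c_0\le\gamma\operatorname{tr}\Gamma_k\le A\,\phi(C_k).$$
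As $\phi$ is continuous and vanishes at singular matrices, $C_k$ stays in a compact set of positive definite matrices. The eigenvalues of $\nabla\phi(C_k)$ are then bounded away from zero, and the bound on $\operatorname{tr}\Gamma_k$ bounds $L_k$. The relations (3) hold at every $k$ and pass to the limit. The last assertion follows from (3) and (7). ■

*Proof of Lemma 2.* Put $V_N(t)=N^{-1}\sum_{k\le Nt}f(x_k)f^\top(x_k)$ for $t\in[0,1]$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $V_N$ converges uniformly to a nondecreasing Lipschitz path $V$. We work along the latter.

The space $\mathcal R[V(t)]$ increases with $t$. So, apart from finitely many points, $[0,1]$ is a finite union of open intervals on which this space is constant. Fix $a<b$ in one such interval, call the space $E$, and fix $A>\max\{1,m/(b-a)\}$. Let $I_N=\{k:Na<k+1\le Nb\}$. Since $\mathcal R[V(b)]=E$,
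$$N^{-1}\sum_{k\in I_N}\operatorname{dist}^2(f(x_{k+1}),E)\to0 .$$
Let $J_N$ be the set of $k\in I_N$ at which (2) is followed and
$$\rho_k\le A,\qquad\|\hat\theta^k-\bar\theta\|\le\delta_N,\qquad\operatorname{dist}(f(x_{k+1}),E)\le\delta_N .$$
By Markov's inequality and Lemma 1(i), we can choose $\delta_N\to0$ so that $\liminf|J_N|/N\ge b-a-m/A>0$.

Take any $k=k_N\in J_N$ and any limit point $(t,x,C,L)$ of $(k/N,x_{k+1},C_k,L_k)$. Then $f(x)\in E$, and (3) holds at $\bar\theta$ with $M=V(t)/t$. In particular $\mathcal R(G)\subset E$. On the nonnegative definite matrices with column space $E$, the function $\Psi$ therefore equals $\phi[(G^\top M^+G)^{-1}]$. It is $C^1$ there, with gradient
$$D(M)=L_M\nabla\phi[C(M)]L_M^\top,\qquad L_M=M^+G\,C(M).$$
This gradient is nonnegative definite and is unchanged when $M$ is rescaled. For $k\in I_N$ put
$$q_k=f^\top(x_{k+1})\,D[V((k+1)/N)]\,f(x_{k+1})\ge0 .$$
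The chain rule and the uniform convergence of the monotone paths $V_N$ give
$$\Psi[V(b)]-\Psi[V(a)]=\int_a^b\operatorname{tr}\{D[V(t)]\,dV(t)\}=\lim N^{-1}\sum_{k\in I_N}q_k.\tag{8}$$

Return to the limit point above. Since $f(x)\in E$, we have $f^\top(x)L=f^\top(x)M^+ML=f^\top(x)L_M$. So $q_k$ and $d_k(x_{k+1})=d_k^*$ have the same limit, namely $\max_yf^\top(y)L\nabla\phi(C)L^\top f(y)$. By (6) applied to an optimal information matrix, this limit is at least $\Psi^*$. The choice of $k_N$ was arbitrary, so
$$\max_{k\in J_N}|q_k-d_k^*|\to0,\qquad\liminf\min_{k\in J_N}q_k\ge\Psi^*.\tag{9}$$
Combining (8) and (9) and letting $A\to\infty$ gives $\Psi[V(b)]-\Psi[V(a)]\ge(b-a)\Psi^*$. The function $\Psi[V(\cdot)]$ is nonnegative and nondecreasing, so summing over the intervals gives $\Psi[V(1)]\ge\Psi^*$. Hence every limit point of $(\xi_N)$ is optimal.

For $t>0$, the matrix $V(t)/t$ is the information matrix of such a limit point. So $\Psi[V(t)]=t\Psi^*$, and $\phi(C_k)\to\Psi^*$ uniformly on $J_N$ by Lemma 1(ii). Now (8) and (9) give $\limsup N^{-1}\sum_{J_N}\rho_k\le b-a$, and therefore
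$$\limsup N^{-1}\sum_{k\in J_N}(\rho_k-1)\le m/A .$$
Thus at most $N[2m/A+o(1)]$ indices of $I_N$ have $\rho_k>2$. Since $A$, $[a,b]$ and the original subsequence were arbitrary, $\{k:\rho_k>2\}$ has density zero, and $\tau_N/N\to1$.

Finally, let $\xi_N\to\xi$ along a subsequence. If $M(\xi)$ is nonsingular, then $\Psi$ is continuous at $M(\xi)$. If $\mathcal X$ is finite, then $M(\xi_N)\ge[1-o(1)]M(\xi)$. In both cases (4) follows. ■

*Proof of Lemma 3.* For any continuous function $u$ on $\mathcal X\times\Theta'$, with $\Theta'$ compact,
$$\sup_{\theta\in\Theta'}\Big|N^{-1}\sum_{k\le N}\varepsilon_ku(x_k,\theta)\Big|\to0\quad\text{almost surely}.\tag{10}$$
Indeed, the martingale strong law gives convergence at each point of a finite net. Uniform continuity and the boundedness of $N^{-1}\sum|\varepsilon_k|$ then give uniformity. The inequality $S_N(\hat\theta^N)\le S_N(\bar\theta)$ reads
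$$\int z_x^2(\hat\theta^N)\,\xi_N(dx)\le 2N^{-1}\sum_{k\le N}\varepsilon_kz_{x_k}(\hat\theta^N).$$
So $\int z_x^2(\theta)\,\xi(dx)=0$ at every limit point. ■

*Proof of Theorem 1.* Let $(\xi,\theta)$ be a limit point of $(\xi_k,\hat\theta^k)$ along $\{k:\rho_k\le A\}$. By Lemmas 1(ii) and 3,
$$\mathcal R(G_\theta)\subset\mathcal R[M(\xi,\theta)]\subset\operatorname{span}\{f_\theta(x):x\in\mathcal X_\theta\}.$$
No value is deceptive, so $\theta=\bar\theta$. Thus $\hat\theta^k\to\bar\theta$ along $\{k:\rho_k\le A\}$ for every $A$. By Lemma 1(i), the hypothesis of Lemma 2 holds, and the first assertions follow.

Suppose that all optimal designs are nonsingular. At any limit point $(\xi,\theta)$ of the whole sequence, $\xi$ is then nonsingular and concentrated on $\mathcal X_\theta$. So $\theta=\bar\theta$ by $H_I$. Lemma 2 gives (4). ■

*Proof of Lemma 4.* The martingale $\sum_{k\le N,\,x_k=x}\varepsilon_k/r_k(x)$ is bounded in $L^2$. By Kronecker's lemma, almost surely $W_x(N)/r_N(x)\to0$ for all $x\in\mathcal S_\infty$.

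Let $\hat\theta^N\to\theta$ along a subsequence. By $H_{\mathcal X}$-(ii) with $\mathcal S=\mathcal X_\theta$, there are $\tilde\theta^N\to\bar\theta$ with the same responses as $\hat\theta^N$ on $\mathcal X_\theta$. Then
$$S_N(\hat\theta^N)-S_N(\tilde\theta^N)=\sum_{x\notin\mathcal X_\theta}\Big\{r_N(x)\big[z_x^2(\hat\theta^N)-z_x^2(\tilde\theta^N)\big]-2W_x(N)\big[z_x(\hat\theta^N)-z_x(\tilde\theta^N)\big]\Big\}.$$
The terms with $x\notin\mathcal S_\infty$ are bounded. A term with $x\in\mathcal S_\infty$ equals $r_N(x)[z_x^2(\theta)+o(1)]$ and tends to $+\infty$. The left-hand side is not positive, so there is no such term. ■

*Proof of Theorem 2.* If $\operatorname{rk}(\mathcal S_\infty)=p$, then Lemma 4 and $H_I$ give $\hat\theta^N\to\bar\theta$, and Lemma 2 gives the rest. This settles case (b).

In case (a), fix a set $\mathcal S$ with $q=p-\operatorname{rk}(\mathcal S)\ge1$, a finite set $I$ of $n$ indices, and points $a_k\notin\mathcal S$ for $k\in I$. Consider the event that $\mathcal S_\infty=\mathcal S$, that $x_k=a_k$ for $k\in I$, and that $x_k\in\mathcal S$ for $k\notin I$. Countably many such events cover $\{\operatorname{rk}(\mathcal S_\infty)<p\}$, so it suffices to show that each has probability zero.

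On this event, Lemma 1(i) provides a subsequence with $\rho_k$ bounded and $(\xi_k,\hat\theta^k)\to(\xi,\theta)$. The design $\xi$ is concentrated on $\mathcal S$. By Lemmas 1(ii) and 4, $\theta\in Z_{\mathcal S}\subset\operatorname{int}\Theta$. So the normal equations
$$\sum_{j\le k}[Y_j-\eta(x_j,\hat\theta^k)]\,f_{\hat\theta^k}(x_j)=0$$
hold far enough along the subsequence. Let $\Pi_\theta$ be the orthogonal projector on $E_\theta(\mathcal S)^\perp$. It is $C^1$ in $\operatorname{int}\Theta$, because the rank is constant. Applying $\Pi_{\hat\theta^k}$ removes all terms with $j\notin I$, and in the limit we get
$$B_\theta[Y_I-\eta_I(\theta)]=0,\qquad B_\theta=\Pi_\theta\,[f_\theta(a_k)]_{k\in I},\quad\eta_I(\theta)=(\eta(a_k,\theta))_{k\in I}.$$
Thus the vector $\eta_I(\bar\theta)+(\varepsilon_k)_{k\in I}$, which has a density on $\mathbb R^n$, belongs to the non-random set
$$\mathcal Y=\bigcup_{\theta\in Z_{\mathcal S}}[\eta_I(\theta)+\ker B_\theta].$$

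The initial design is nonsingular on $\Theta$, so $B_\theta$ has rank $q$ for all $\theta$, unless the event is empty. Its kernel therefore has local $C^1$ bases. Consequently $\mathcal Y$ is covered by countably many Lipschitz images of sets $Z\times[-1,1]^{n-q}$ with $Z\subset Z_{\mathcal S}$. By $H_g$, the set $Z$ can be covered by sets of diameters at most $\delta_i\in(0,1)$ with $\sum\delta_i^q$ arbitrarily small. The product of the $i$-th set with the cube is covered by $O(\delta_i^{q-n})$ sets of diameter $O(\delta_i)$. The image thus has Lebesgue measure $O(\sum\delta_i^q)$. Hence $\mathcal Y$ is a null set, and the event has probability zero. ■

*Proof of Lemma 5.* We adapt the classical curve-selection proof of the inequality of Bochnak and Łojasiewicz (1971). The curve selection lemma (Łojasiewicz, 1965) states that if $y$ is in the closure of a semianalytic set $\mathcal A$, then there is an analytic curve $y(t)$, $|t|<t_0$, with $y(0)=y$ and $y(t)\in\mathcal A$ for $0<t<t_0$.

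Let $\mathcal A$ be the set of pairs $(\theta,u)$, with $\theta$ in a small closed ball around $\bar\theta$ and $u\in[-A,A]^K$, that satisfy the gradient equation and violate the inequality. Splitting according to the signs and minima involved shows that $\mathcal A$ is semianalytic. If the lemma is false, its closure contains a point $(\bar\theta,u^0)$. Let $(\theta(t),u(t))$ be a corresponding curve, and write $h(t)$ and $z_i(t)$ for the values along it.

The gradient equation gives $h'=\sum_iu_iz_i'$. Hence $(h-\sum_iu_iz_i)'=-\sum_iu_i'z_i$. The analytic functions $u_i$ and $z_i$ are monotone on some interval $[0,t_1]$, and $h(0)=z_i(0)=0$. So on this interval
$$\Big|h(t)-\sum_iu_i(t)z_i(t)\Big|\le\sum_i|u_i(t)-u_i^0|\,|z_i(t)| .$$
For small $t$ we have $|u_i(t)-u_i^0|\le\min(|u_i(t)|,\delta)$. This holds with equality if $u_i^0=0$, and by continuity otherwise. The curve is then outside $\mathcal A$, a contradiction. ■

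*Proof of Lemma 6.* This is a nonlinear analogue of the weight-independent bounds known for weighted least squares (Stewart, 1989). Write $r_x=r_k(x)$ and $W_x=W_x(k)$. Scan $\mathcal X$ in order of decreasing $r_x$, and keep each point that increases the rank. This gives a set $B$ of $p$ points, each with $r_j\ge1$. For all $x$ and $\theta$,
$$f_\theta(x)\in E_\theta(B_x),\qquad B_x=\{j\in B:r_j\ge r_x\}.$$
There are finitely many possible sets $B$, so all constants and neighbourhoods below can be chosen independently of $B$ and of the counts.

Near $\bar\theta$, use the coordinates $y=(z_j(\theta))_{j\in B}$, ranging over a ball centred at $0$. In these coordinates $z_x=\zeta_x(y)$, where $\zeta_x$ is $C^1$, $\zeta_x(0)=0$, and $\partial\zeta_x/\partial y_j\equiv0$ for $j\notin B_x$. Let $\hat y$ correspond to $\hat\theta^k$, and put
$$b_x=\nabla\zeta_x(\hat y),\qquad a_x=\int_0^1\nabla\zeta_x(v\hat y)\,dv .$$
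These vectors are bounded and supported on $B_x$. Also $z_x(\hat\theta^k)=a_x^\top\hat y$, and $a_x-b_x\to0$ as $\hat y\to0$. The normal equations become
$$Q\hat y=\sum_xW_xb_x,\qquad Q=\sum_xr_xb_xa_x^\top,$$
and the support property gives $|Q_{ij}|\le c_1\min(r_i,r_j)$.

Let $R=\operatorname{diag}(r_j)_{j\in B}$, $\tilde b_x=\sqrt{r_x}R^{-1/2}b_x$ and $\tilde a_x=\sqrt{r_x}R^{-1/2}a_x$. By the support property, $\|\tilde b_x\|\le\|b_x\|$ and $\|\tilde a_x-\tilde b_x\|\le\|a_x-b_x\|$. So the matrix
$$R^{-1/2}QR^{-1/2}=I_p+\sum_{x\notin B}\tilde b_x\tilde a_x^\top$$
is uniformly close to the bounded matrix $I_p+\sum_{x\notin B}\tilde b_x\tilde b_x^\top$, whose determinant is at least one. Hence $\det(R^{-1}Q)\ge1/2$ if $U$ is small enough.

Put $T_j=\min(r_j,t)$, $T=\operatorname{diag}(T_j)$ and $\tilde Q=TR^{-1}QT^{-1}$. Since $T_i\min(r_i,r_j)\le r_iT_j$, the entries of $\tilde Q$ are bounded by $c_1$. Its determinant is at least $1/2$, so $\tilde Q^{-1}$ is bounded by Cramer's rule. Now
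$$\tilde Q\,T\hat y=TR^{-1}\sum_xW_xb_x .$$
The $i$-th component on the right involves only points with $r_x\le r_i$, so its absolute value is at most $c_2\min(1,t/r_i)W^*(r_i)$. This gives the required bound for $\|T\hat y\|$. Finally, $\min(r_x,t)|z_x(\hat\theta^k)|\le c_3\sum_{j\in B_x}T_j|\hat y_j|$ for every $x$. ■

*Proof of Theorem 3.* We first find a single matrix $\Lambda$ such that
$$M\Lambda=G,\qquad\Lambda^\top M\Lambda=C^{*-1}\quad\text{for every optimal information matrix }M.\tag{11}$$
The optimal matrices form a convex set. Take $M^\circ$ in its relative interior and put $L^*=(M^\circ)^+GC^*$. For any optimal $M$, write $M^\circ=\alpha M+(1-\alpha)M'$ with $M'$ optimal and $0<\alpha<1$. Both $L^{*\top}ML^*$ and $L^{*\top}M'L^*$ dominate $C^*$, and their weighted mean is $C^*$. So $L^{*\top}ML^*=C^*$. By (7) with $L=M^+GC^*$ and $L'=L^*$, this gives $ML^*=GC^*$. Thus $\Lambda=L^*C^{*-1}$ satisfies (11).

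Consider the martingale $P_N=\sum_{k\le N}\Lambda^\top f(x_k)\varepsilon_k$. Its conditional covariance divided by $N$ is $\sigma^2\Lambda^\top M(\xi_N)\Lambda$. This tends to $\sigma^2C^{*-1}$ almost surely, because all limit points of $(\xi_N)$ are optimal. The Lindeberg condition holds since the coefficients are bounded and the errors are i.i.d. These are the two conditions of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), so
$$N^{-1/2}P_N\overset{\rm d}{\to}\mathcal N(0,\sigma^2C^{*-1}).\tag{12}$$

(i) We know that $\hat\theta^N\to\bar\theta$. Expand the normal equations around $\bar\theta$ and apply (10) to the second derivatives of $\eta$. This gives, almost surely,
$$[M(\xi_N)+o(1)](\hat\theta^N-\bar\theta)=N^{-1}\sum_{k\le N}\varepsilon_kf(x_k),$$
and the right-hand side is $O_P(N^{-1/2})$. All limit points of $M(\xi_N)$ are optimal and nonsingular. So $M^{-1}(\xi_N)$ is bounded, $M^{-1}(\xi_N)G\to\Lambda$ and $C_N\to C^*$. Therefore $g(\hat\theta^N)-g(\bar\theta)=P_N/N+o_P(N^{-1/2})$, and (12) gives (5).

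(ii) Write $k=\tau_N$, $w_x=r_k(x)/k$, $\Lambda_k=L_kC_k^{-1}=M_k^{-1}G_{\hat\theta^k}$ and $\lambda_x=\Lambda_k^\top f_{\hat\theta^k}(x)$. Almost surely $\rho_k\le2$ for large $N$. By Lemma 1(ii), $\|\lambda_x\|\le A_0$ for a non-random constant $A_0$, and $C_k\to C^*$.

At any limit point $(\xi,\Lambda')$ of $(\xi_k,\Lambda_k)$, the relations (3) and (11) give $M(\xi)(\Lambda'-\Lambda)=0$. Hence
$$\sum_xw_x\|\lambda_x-\Lambda^\top f(x)\|^2\to0\quad\text{almost surely}.\tag{13}$$
The identity $M_k\Lambda_k=G_{\hat\theta^k}$ and the normal equations give, respectively,
$$G_{\hat\theta^k}=\sum_xw_xf_{\hat\theta^k}(x)\lambda_x^\top,\qquad\sum_xw_x\lambda_xz_x(\hat\theta^k)=k^{-1}\sum_x\lambda_xW_x(k).$$

Fix $\delta\in(0,1)$. Apply Lemma 5 to each component $h=g_i-g_i(\bar\theta)$, with $u_x=w_x(\lambda_x)_i$ and with $A_0\delta^2$ in place of $\delta$. Then apply Lemma 6 with $t=\delta^2k$, distinguishing $r\le\delta k$ from $r>\delta k$. Almost surely, for large $N$,
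$$\Big\|k[g(\hat\theta^k)-g(\bar\theta)]-\sum_x\lambda_xW_x(k)\Big\|\le sA_0\sum_x\min\{r_k(x),\delta^2k\}\,|z_x(\hat\theta^k)|\le c\,[W^*(\delta N)+\delta W^*(N)],$$
where $c$ is non-random and does not depend on $\delta$.

A bound of the same form holds for $\|\sum_x\lambda_xW_x(k)-P_k\|$. Indeed, points with $w_x\le\delta$ have $|W_x(k)|\le W^*(\delta N)$, and for the other points (13) eventually gives $\|\lambda_x-\Lambda^\top f(x)\|\le\delta$.

The indicators $\mathbf 1\{x_j=x,\ r_j(x)\le t\}$ are predictable and their sum over $j$ is at most $t$. Doob's inequality therefore gives $\mathbb E\,W^*(t)^2\le4K\sigma^2t$, so
$$N^{-1/2}\,\mathbb E[W^*(\delta N)+\delta W^*(N)]\le4\sigma\sqrt{K\delta}.$$
As $\delta$ is arbitrary, $k[g(\hat\theta^k)-g(\bar\theta)]=P_k+o_P(\sqrt N)$. Next, $k/N\to1$, and Doob's inequality on $[(1-\delta)N,N]$ gives $P_k-P_N=o_P(\sqrt N)$. The stated limit now follows from (12).

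Finally, Lemma 2 and dominated convergence give $N^{-1}\sum_{j=n_0}^N\Pr(\rho_j>2)\to0$. So $\Pr(\tau_N\ne N)\to0$ along a non-random set of density one, and (5) holds along this set. ■

*Proof of Theorem 4.* Put $\varepsilon_k=Y_k-\pi(x_k,\bar\theta)$. These are bounded martingale differences, so (10) still holds. The likelihood at $\hat\theta^N$ is at least that at $\bar\theta$. Together with Pinsker's inequality, this gives
$$2\int[\pi(x,\hat\theta^N)-\pi(x,\bar\theta)]^2\,\xi_N(dx)\le N^{-1}\sum_{k\le N}\varepsilon_k\big[\operatorname{logit}\pi(x_k,\hat\theta^N)-\operatorname{logit}\pi(x_k,\bar\theta)\big]\to0 .$$
So the conclusion of Lemma 3 holds. The proof of Theorem 1 uses no other property of the estimator. ■
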